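\documentclass[letterpaper,12pt,journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{algorithm}
\floatname{algorithm}{Distributed Algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\mathop{\operatorname{argmin}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Size of Local Problems in Partitioned Quadratic Optimization: Upper and Lower Bounds\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual decomposition splits a cost into convex pieces. We study the width of such a splitting, that is, the largest number of agents whose states enter one piece. We consider positive definite quadratic costs with condition number at most $\kappa$ on an arbitrary network of $n$ nodes, with no bound on the degrees. Up to factors polylogarithmic in $n$, in the width and in the path length, we prove that the worst-case width is at most a separator number for paths of length $\sqrt\kappa$, and at least the traffic that such paths can carry. The upper bound uses one strongly convex piece per agent and leads to an asynchronous dual algorithm. The lower bound uses states of dimension $O(\log n)$ and holds for every convex splitting. Apart from the same polylogarithmic factors, the bounds differ by at most $\sqrt\kappa$. They therefore match on every network when $\kappa$ is polylogarithmic, and we show that they match on grids for every $\kappa$. We also construct scalar problems of degree at most four with $\kappa=O(\log^2n)$ that require width $n/\operatorname{polylog}n$, and prove that the exponent $2$ cannot be lowered on networks of bounded degree.
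\end{abstract}

\section{Introduction}

In a partitioned optimization problem every agent owns a block of the decision vector, and the blocks interact along the edges of a network. Notarnicola, Carli and Notarstefano~\cite{NCN} showed that dual decomposition can exploit this structure, so that an agent solves a small local problem and keeps copies of only a few blocks. Their scalability result needs small degrees, and it needs a cost that is already given as a sum of strongly convex local terms. Neither property follows from sparsity and strong convexity of the total cost. In this paper we ask how small the local problems can be made when only the network and the conditioning of the total cost are known.

Two lines of work bear on this question. The first concerns exact decompositions. A positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on cliques~\cite{GT,Agler}. On a general network this gives pieces of size equal to the treewidth plus one. The least possible size for a given matrix is its factor width~\cite{Boman}; see~\cite{ZFP} for a survey. Treewidth ignores conditioning, and it is of order $\sqrt n$ already on a square grid. Obstructions to pieces of linear size are known for dense matrices~\cite{BDMS}. For sparse graphs, the closest results that we know concern the Sherali--Adams hierarchy. The obstructions in~\cite{CMM} reach sets of size $n^\gamma$ for a small $\gamma>0$, while~\cite{OS} shows that sets of sublinear size can certify some spectral bounds. Recent results on Roe algebras~\cite{FLZ,DT} treat a qualitative local-to-global question on spaces of bounded geometry.

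The second line concerns decay. The inverse of a sparse well-conditioned matrix decays over distances of order $\sqrt\kappa$~\cite{DMS}. Related decay estimates underlie local and overlapping methods for network optimization~\cite{RT,SZA,SAZ}. These methods work with whole neighborhoods, which may contain all the agents if the network has a hub or grows quickly.

Our main contribution is a pair of bounds that apply to every network. Let $w(\GG,\kappa)$ be the smallest width that suffices for all quadratic costs on $\GG$ with condition number at most $\kappa$. We use a separator number $s_h$ and a routing capacity $\varphi_h$, both defined through paths of at most $h$ edges. For $\kappa\ge C\log^2n$ we prove
\begin{equation}\label{eq:main}
\frac{c\,\varphi_{h_-}(\GG)}{\log^8n}\;\le\; w(\GG,\kappa)\;\le\; C\,s_{h_+}(\GG)\log^2n,
\qquad h_-=\Big\lfloor\frac{c\sqrt\kappa}{\log n}\Big\rfloor,\quad h_+=\big\lceil C\sqrt\kappa\log^2n\big\rceil .
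\end{equation}
The upper bound holds for all $\kappa\ge1$. We also prove $s_h\le24(h+1)\varphi_{2h}$. Thus the relevant obstacle is connectivity through paths of length about $\sqrt\kappa$, and longer paths can be ignored even though the splitting is exact. For example, every planar network admits width $O(\sqrt\kappa\log n)$, whatever its degrees. On the $d$-dimensional grid the width is $\min\{\sqrt\kappa,n^{1/d}\}^{d-1}$ up to polylogarithmic factors. At the other extreme, there are sparse problems with $\kappa=O(\log^2n)$ for which partitioning reduces the largest local problem by at most a polylogarithmic factor. To our knowledge, no nearly linear lower bound on factor width was known for bounded-degree matrices of polylogarithmic condition number.

We do not close the factor $\sqrt\kappa$ between the two bounds on general networks. Also, our lower bounds concern exact convex splittings in the original variables. They do not limit gradient or augmented Lagrangian methods, which need no such splitting.

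Section~\ref{sec:setup} introduces the problem and the two network parameters. Section~\ref{sec:upper} constructs the splitting and the distributed algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:examples} compares the bounds and evaluates them on specific networks.

\section{Problem Set-up and Motivating Scenarios}\label{sec:setup}

\subsection{Problem Set-up}

Let $\GG$ be an undirected graph on $V=\{1,\dots,n\}$, with $n\ge2$. Node $i$ owns a state $x_i\in\real^{m_i}$, and $x$ is the stack of all states. We consider
\begin{equation}\label{eq:problem}
\min_x\ \tfrac12x^\top Hx+\sum_l g_l(x),
\end{equation}
where each of the finitely many functions $g_l$ is proper, closed and convex, and depends only on the states in one clique of $\GG$. These terms include linear costs and indicator functions of local constraints. Thus $\GG$ is the coupling graph: two nodes that appear in a common term are adjacent.

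\begin{assumption}\label{ass:H}
The matrix $H$ is symmetric, its block $H_{ij}$ vanishes whenever $i\ne j$ are not adjacent, and $I\preceq H\preceq\kappa I$.
\end{assumption}

The next assumption is needed only for the convergence of the algorithm.

\begin{assumption}[Constraint qualification]\label{ass:cq}
The domains of the functions $g_l$ have a common relative interior point.
\end{assumption}

A symmetric matrix is \emph{supported on} $S\subseteq V$ if its blocks outside $S\times S$ vanish. We write $I_S$ for the identity on the states in $S$, padded with zeros.

\begin{definition}
A \emph{splitting} of $H$ is a finite sum $H=\sum_aH_a$ with each $H_a\succeq0$ supported on a set $S_a$. Its \emph{width} is $\max_a|S_a|$. We denote by $w(\GG,\kappa)$ the least $k$ such that every $H$ satisfying Assumption~\ref{ass:H}, with any dimensions $m_i$, has a splitting of width at most $k$.
\end{definition}

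\begin{remark}
If a quadratic piece is not positive semidefinite, its unconstrained local Lagrangian is unbounded below for every multiplier. Non-quadratic convex pieces do not reduce the width. Indeed, if $\frac12x^\top Hx$ is a sum of convex functions of the sets $S_a$, then mollifying and taking Hessians at the origin gives a splitting on the same sets.
\end{remark}

For $X\subseteq V$, an \emph{$h$-ball of $\GG-X$} is the set of nodes within distance $h$ of some node of $\GG-X$, with distances measured in $\GG-X$.

\begin{definition}
The \emph{separator number} $s_h(\GG)$ is the least $s$ with the following property. For every $T\subseteq V$ there is $X\subseteq V$ with $|X|\le s$ such that each $h$-ball of $\GG-X$ contains at most $\frac34|T|$ nodes of $T$.

The \emph{routing capacity} $\varphi_h(\GG)$ is the largest $\varphi$ for which there is a random path of at most $h$ edges whose two endpoints are independent and identically distributed, and which visits each node with probability at most $1/\varphi$.
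\end{definition}

A path may consist of a single node. Both parameters lie in $[1,n]$ and are nondecreasing in $h$. The first is a bounded-radius form of the separator description of treewidth, close to the parameters in~\cite{shallow}. The second is a hop-constrained product flow, as in~\cite{HRG}.

Throughout, logarithms without a subscript are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{Motivating Examples}

\subsubsection{State estimation}
In the power network example of~\cite{NCN}, monitor $i$ has the cost $\|z_i-\sum_jA_{ij}x_j\|^2$. If the system is observable, the sum of these costs is strongly convex. A single term is not strongly convex when the monitor has fewer measurements than unknowns. The total cost must then be redistributed before the theory of~\cite{NCN} applies, and one needs to know how many copies this requires.

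\subsubsection{Resource sharing with hubs}
Suppose that costs and constraints couple pairs of agents, and that some agents have many partners. If every agent copies the states of all its neighbors, a hub solves a problem as large as its degree. The splitting below removes this dependence on the degree.

\section{Dual Decomposition with Small Local Problems}\label{sec:upper}

\subsection{Choice of the Local Copies}

Fix an integer $r\ge1$ and a numbering of the nodes. Agent $i$ will store copies of the states in
\begin{equation}\label{eq:Si}
\begin{split}
S_i=\{j\ge i\mid\ &\text{some path of at most $r$ edges joins $i$ to $j$}\\
&\text{and all its nodes other than $j$ are at most $i$}\}.
\end{split}
\end{equation}
Notice that $i\in S_i$ and that every clique is contained in $S_i$, where $i$ is its smallest node. The minimum of $\max_i|S_i|$ over all numberings is the strong $r$-coloring number of Kierstead and Yang~\cite{KY}. We bound it by a separator number. The exponential potential and the halving hierarchy below are adapted from hop-constrained expander decompositions~\cite{HRG}.

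\begin{lemma}\label{lem:shatter}
Let $h=\lceil16r\log n\rceil$ and $k_0=\lceil896\,s_h(\GG)\log n\rceil$. For every $A\subseteq V$ there is $X\subseteq V$ with $|X|\le|A|/2$ such that each $r$-ball of $\GG-X$ contains fewer than $k_0$ nodes of $A$.
\end{lemma}

\begin{proof}
We start from $X=\emptyset$ and enlarge $X$ in steps. Let $d$ be the distance in the graph obtained by deleting all edges that meet $X$. For $a\in A$ set
\[
Z(a)=\sum_{b\in A}e^{-d(a,b)/r}\in[1,n],\qquad p_a(b)=e^{-d(a,b)/r}/Z(a).
\]
No $Z(a)$ increases when $X$ grows. While some $r$-ball of $\GG-X$ contains a set $T\subseteq A$ of $k_0$ nodes, add to $X$ the at most $s_h(\GG)$ nodes that the definition of $s_h$ provides for $T$. Primes will denote values after this step.

We claim that if $a_1,a_2\in T$ satisfy $d'(a_1,a_2)>h$, then one of them satisfies
\begin{equation}\label{eq:drop}
Z'(a)\le\tfrac{111}{112}Z(a).
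\end{equation}
The two sets $Y_l=\{b\in A\mid d'(a_l,b)>h/2\}$ cover $A$. Since $d(a_1,a_2)\le2r$, we have $p_{a_1}\le e^4p_{a_2}$. Hence $p_{a_1}(Y_1)+e^4p_{a_2}(Y_2)\ge1$, and $p_{a_l}(Y_l)\ge1/56$ for some $l\in\{1,2\}$. For this $l$,
\[
Z'(a_l)\le\tfrac{55}{56}Z(a_l)+ne^{-h/(2r)}\le\tfrac{55}{56}Z(a_l)+n^{-7}\le\tfrac{111}{112}Z(a_l),
\]
which proves the claim.

After the step, each node of $T$ is at distance greater than $h$ from at least $k_0/4$ nodes of $T$. Either every node of $T$ satisfies~\eqref{eq:drop}, or some node does not and all the nodes of $T$ far from it do. In both cases at least $k_0/4$ nodes satisfy~\eqref{eq:drop}. The potential $\sum_{a\in A}\log Z(a)$ therefore decreases by at least $k_0/448$. It lies in $[0,|A|\log n]$, so there are at most $448|A|\log n/k_0$ steps. This gives $|X|\le|A|/2$.
\end{proof}

\begin{lemma}\label{lem:order}
With $h=\lceil16r\log n\rceil$, some numbering gives $|S_i|\le Cs_h(\GG)\log^2n$ for all $i$.
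\end{lemma}

\begin{proof}
Let $A_0=V$, and let $A_{l+1}$ be the set obtained by applying Lemma~\ref{lem:shatter} to $A_l$. Then $A_l$ is empty for $l>\log_2n$. The level of a node is the largest $l$ such that $A_l$ contains it. Number the nodes by nondecreasing level.

Let $j\in S_i$ have level $l$. All nodes on the path in~\eqref{eq:Si} have level at most $l$, so the path avoids $A_{l+1}$. Thus $j$ is a node of $A_l$ in the $r$-ball around $i$ in $\GG-A_{l+1}$. There are fewer than $k_0$ such nodes for each $l$, so $|S_i|\le k_0(1+\log_2n)$.
\end{proof}

\subsection{Splitting of the Cost}

We now truncate a Cholesky factorization to the sets $S_i$, using the polynomial approximation argument of~\cite{DMS}. The truncation error is supported on the same sets, so it can be absorbed exactly.

\begin{theorem}\label{thm:upper}
Let $r=\lceil9\sqrt\kappa\log n\rceil$, fix any numbering, and put $k=\max_i|S_i|$. For every $H$ satisfying Assumption~\ref{ass:H} there are matrices $H_i$ and $W_i$ supported on $S_i$, with $W_i$ block diagonal and positive definite on $S_i$, such that
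\begin{equation}\label{eq:split}
\sum_{i=1}^nH_i=H,\qquad\sum_{i=1}^nW_i=I,\qquad\tfrac14W_i\preceq H_i\preceq3k\kappa\,W_i .
\end{equation}
In particular, $w(\GG,\kappa)\le Cs_h(\GG)\log^2n$ with $h=\lceil16r\log n\rceil$.
\end{theorem}

\begin{proof}
The proof has three parts: an exact factorization, its truncation, and the correction of the error.

First, put $A=H-\frac12I$. Let $A_{[i]}$ be its principal submatrix on $\{1,\dots,i\}$, whose spectrum lies in $[\frac12,\kappa]$. Let $u_i$ be the last block column of $A_{[i]}^{-1}$, padded with zeros, and let $G_i\succeq I/\kappa$ be the $i$-th block of $u_i$. The blocks of $Au_i$ are zero in rows $j<i$ and the identity in row $i$. Hence $u_j^\top Au_i=0$ for $j<i$, and $u_i^\top Au_i=G_i$. The matrix $[u_1,\dots,u_n]$ is block triangular and invertible, so $A^{-1}=\sum_iu_iG_i^{-1}u_i^\top$. Therefore
\[
A=\sum_iL_iL_i^\top,\qquad L_i=Au_iG_i^{-1/2},\qquad\|L_i\|\le\sqrt\kappa .
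\]

Second, let $\tilde L_i$ be $L_i$ with its rows outside $S_i$ set to zero. The rescaled Chebyshev polynomial of degree $r$ equals $1$ at the origin and has absolute value at most $2e^{-r\sqrt{2/\kappa}}$ on $[\frac12,\kappa]$. Writing it as $1-\lambda p(\lambda)$ gives a polynomial $p$ of degree $r-1$ with
\[
|1/\lambda-p(\lambda)|\le\delta:=4e^{-r\sqrt{2/\kappa}}\qquad\text{on }[\tfrac12,\kappa].
\]
Let $\tilde u_i$ be the last block column of $p(A_{[i]})$, padded with zeros. It vanishes beyond distance $r-1$ from $i$ in the subgraph induced by $\{1,\dots,i\}$. So $A\tilde u_i$ vanishes in every row $j>i$ with $j\notin S_i$. Since $L_i$ vanishes in rows $j<i$, we obtain
\[
\|L_i-\tilde L_i\|\le\|A(u_i-\tilde u_i)G_i^{-1/2}\|\le\kappa^{3/2}\delta .
\]
The error $R=A-\sum_i\tilde L_i\tilde L_i^\top$ thus satisfies $\|R\|\le2n\kappa^2\delta$.

If $\kappa\le n^2$, then $\delta\le4n^{-12}\le1/(8n^3\kappa^2)$. If $\kappa>n^2$, then $r>n$, so increasing $r$ does not change the sets $S_i$, and we may take $\delta$ arbitrarily small. In both cases $\|R\|\le1/(4n^2)$.

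Third, a block $R_{jl}$ can be nonzero only if $j$ and $l$ lie in a common set $S_i$. Assigning each such unordered pair, including the pairs with $j=l$, to one such $i$ gives $R=\sum_iR_i$. Here $R_i$ is symmetric, supported on $S_i$, and $\|R_i\|\le n\|R\|\le1/(4n)$. Let $n_i\le n$ be the number of sets $S_l$ containing $i$, and define
\[
Q_i=\tilde L_i\tilde L_i^\top+R_i+\frac1{4n}I_{S_i}+\frac{n-n_i}{4n}I_{\{i\}}\succeq0 .
\]
Then $\sum_iQ_i=H-\frac14I$. Let $D_i$ be the block diagonal part of $Q_i$. We have $\sum_iD_i\preceq\kappa I$, and $Q_i\preceq kD_i$ by the Cauchy--Schwarz inequality. The matrices $W_i'=(D_i+I_{S_i}/n)/(\kappa+1)$ sum to at most $I$. Obtain $W_i$ by adding to $W_i'$ the $i$-th diagonal block of $I-\sum_lW_l'$, and set $H_i=Q_i+\frac14W_i$. Since $Q_i\preceq k(\kappa+1)W_i$, this gives~\eqref{eq:split}. The last assertion follows from Lemma~\ref{lem:order}.
\end{proof}

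\begin{remark}
The sets $S_i$ depend only on $\GG$ and $\kappa$, so one assignment of copies serves all costs. We regard the numbering and the splitting as offline design steps. The splitting requires only a Cholesky factorization, but we do not claim that optimal separators can be found efficiently.
\end{remark}

\subsection{Asynchronous Distributed Algorithm}

Assign each $g_l$ to the smallest node of its clique. Let $f_i$ be the sum of $\frac12x^\top H_ix$ and the terms assigned to $i$. It is a strongly convex function of the states in $S_i$, and $\sum_if_i$ is the cost in~\eqref{eq:problem}. Agent $i$ keeps copies $y^{(i)}$ and multipliers $\lambda^{(i)}$, both indexed by $S_i$ and padded with zeros when summed. The dual problem is to maximize
\[
q(\lambda)=\sum_i\min_y\big(f_i(y)+\lambda^{(i)\top}y\big)\qquad\text{subject to }\sum_i\lambda^{(i)}=0 .
\]
We use the timer model of~\cite{NCN}. The nodes have independent Poisson timers of unit rate, and the work caused by a trigger, including the relay of messages over at most $r$ hops, is treated as instantaneous. Let $W_{i,j}$ be the $j$-th diagonal block of $W_i$.

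\begin{algorithm}[H]
\caption{Weighted asynchronous dual decomposition}
\textbf{States of agent $i$:} $y^{(i)}$ and $\lambda^{(i)}$, initialized as $\lambda^{(i)}=0$ and $y^{(i)}=\argmin f_i$.

\textbf{When the timer of node $j$ triggers:} node $j$ collects
\[
\bar x_j=\sum_{i:\,j\in S_i}W_{i,j}\,y_j^{(i)}
\]
and returns it to the agents $i$ with $j\in S_i$. Each of them updates, in this order,
\[
\lambda_j^{(i)}\leftarrow\lambda_j^{(i)}+\tfrac14W_{i,j}\big(y_j^{(i)}-\bar x_j\big),\qquad
y^{(i)}\leftarrow\argmin_y\big(f_i(y)+\lambda^{(i)\top}y\big).
\]
\end{algorithm}

Thanks to~\eqref{eq:split}, the usual analysis of randomized coordinate methods~\cite{Nesterov} applies.

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{ass:H} and~\ref{ass:cq}, let $x^\star$ and $f^\star$ be the solution and the value of~\eqref{eq:problem}. A dual solution $\lambda_\star$ exists. With $\bar x=\sum_iW_iy^{(i)}$ and $\gamma(t)=f^\star-q(\lambda(t))$, for every time $t>0$,
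\[
\tfrac18\E\|\bar x(t)-x^\star\|^2\le\E\gamma(t)\le\frac1t\Big(\gamma(0)+2\sum_i\|W_i^{-1/2}\lambda_\star^{(i)}\|^2\Big).
\]
If all $g_l$ are linear, then also $\E\gamma(t)\le e^{-t/(12k\kappa)}\gamma(0)$.
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:cq} and the subdifferential sum rule, the $f_i$ have subgradients at $x^\star$ that sum to zero. Their negatives form a dual solution with value $f^\star$. The updates preserve $\sum_i\lambda^{(i)}=0$. Evaluating the local Lagrangians at $x^\star$ and using~\eqref{eq:split} gives
\[
\gamma\ge\tfrac18\sum_i\|W_i^{1/2}(y^{(i)}-x^\star)\|^2\ge\tfrac18\|\bar x-x^\star\|^2 .
\]

In the variables $\mu^{(i)}=W_i^{-1/2}\lambda^{(i)}$, the function $q$ has a $4$-Lipschitz gradient. The dual feasible subspace is an orthogonal sum of one subspace for each node $j$. The projection $v_j$ of the gradient on the $j$-th subspace has components $W_{i,j}^{1/2}(y_j^{(i)}-\bar x_j)$. A trigger of $j$ adds $v_j/4$ to $\mu$, so it reduces $\gamma$ by at least $\|v_j\|^2/8$. It changes $2\|\mu-\mu_\star\|^2$ by $v_j^\top(\mu-\mu_\star)+\|v_j\|^2/8$.

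Summing over $j$ and using concavity, the drift of $\gamma+2\|\mu-\mu_\star\|^2$ is at most $-\gamma$. Since $\gamma$ is nonincreasing, integration gives the first rate. If the $g_l$ are linear, then $q$ is strongly concave in $\mu$ with modulus $1/(3k\kappa)$. Hence $\sum_j\|v_j\|^2/8\ge\gamma/(12k\kappa)$, which gives the second rate.
\end{proof}

\section{A Lower Bound for Every Splitting}\label{sec:lower}

The lower bound allows any number of pieces, on arbitrary sets that may depend on $H$. We first build a quadratic form on the inputs of a fast transform. The form is positive definite, but it is not a sum of squares that each use only a few of the signals inside the transform. We then place the transform in the network.

\subsection{A Hard Quadratic Form}

Let $\nu=2^\ell$, and let $F$ be the symmetric orthogonal Walsh--Hadamard matrix of order $\nu$, with entries $\pm\nu^{-1/2}$. It factors as $F=F_\ell\cdots F_1$, where each \emph{stage} $F_j$ applies $\nu/2$ orthogonal $2\times2$ \emph{gates} to disjoint pairs of coordinates. For $\Omega\subseteq\{1,\dots,\nu\}$, let $J:\real^\Omega\to\real^\nu$ be the inclusion and put $B=FJ$. The \emph{signals} are the rows of the matrices $F_j\cdots F_1J$ for $0\le j\le\ell$. There are at most $(\ell+1)\nu\le\nu^2$ of them.

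We use two published results.
\begin{itemize}
\item \emph{Restricted isometry} (\cite{RV}, in the form of~\cite[Theorem~12.31]{FR}). Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\{1,\dots,\nu\}$. If $m\ge CK\log^4\nu$, then with probability at least $1-\nu^{-\log^3\nu}$, every $v$ with at most $K$ nonzero entries satisfies $\frac\nu m\sum_{l=1}^m(Fv)_{\omega_l}^2\le\frac32\|v\|^2$.
\item \emph{Matrix Rademacher series}~\cite[Theorem~4.1]{Tropp}. For symmetric matrices $A_\omega$ of order $d$ and independent uniform signs $\epsilon_\omega$, one has $\Pr(\|\sum\epsilon_\omega A_\omega\|\ge u)\le2d\exp(-u^2/(2\|\sum A_\omega^2\|))$.
\end{itemize}
Restricted isometries were used for dense obstructions in~\cite{BDMS}. Here the intermediate signals must be handled as well. We do this with random signs, treating large and small coordinates separately as in~\cite{KW}.

\begin{lemma}\label{lem:hard}
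For every sufficiently large $\ell$ there are a nonempty set $\Omega$ and a diagonal sign matrix $D$ such that $M=B^\top DB$ has the following properties.
\begin{enumerate}
\item[(i)] $\|M\|\le1/64$.
\item[(ii)] The matrix $I-16M$ is not a sum of matrices $aa^\top$ in which each $a$ lies in the span of at most $c\nu/\ell^7$ signals.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $\Omega$. Draw $m=\lceil2^{-15}\nu/\log\nu\rceil$ indices as above, and let $\Omega$ be the set of distinct indices. The expected number of repetitions is at most $m^2/(2\nu)\le m/8$, so $|\Omega|\ge3m/4$ with probability at least $1/2$. Fix an outcome in which this holds together with the restricted isometry bound for an integer $K\ge c\nu/\ell^5$. Put $\rho=|\Omega|/\nu$, so that $c/\ell\le\rho\le2^{-14}/\log\nu$.

We have $B^\top B=I$, and every row $b_\omega$ of $B$ has $\|b_\omega\|^2=\rho$. Also $\|B^\top v\|^2\le2\rho\|v\|^2$ for every $K$-sparse $v$. By transposition,
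\begin{equation}\label{eq:spread}
\sum_{\omega\in T}(Ba)_\omega^2\le2\rho\|a\|^2\qquad\text{for all $a$ and all $T$ with }|T|\le K .
\end{equation}

Next, give $D$ independent uniform signs $\epsilon_\omega$, so that $M=\sum_\omega\epsilon_\omega b_\omega b_\omega^\top$. We show that three events have probability tending to one as $\ell\to\infty$.

The first event is (i). Since $\sum_\omega(b_\omega b_\omega^\top)^2=\rho I$, it fails with probability at most $2\nu e^{-1/(8192\rho)}\le2/\nu$.

The second event is
\begin{equation}\label{eq:frob}
\tr M^2\ge\nu\rho^2/2 .
\end{equation}
The variable $\tr M^2=\sum_{\omega,\omega'}\epsilon_\omega\epsilon_{\omega'}(b_\omega^\top b_{\omega'})^2$ has mean $\nu\rho^2$ and variance
\[
2\sum_{\omega\ne\omega'}(b_\omega^\top b_{\omega'})^4\le2\rho^2\sum_{\omega,\omega'}(b_\omega^\top b_{\omega'})^2=2\nu\rho^3 .
\]
By Chebyshev's inequality, \eqref{eq:frob} fails with probability at most $8/(\nu\rho)$.

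For the third event, put $k'=\lfloor\rho K/(8\log(9\nu^2))\rfloor\ge c\nu/\ell^7$. The event is
\begin{equation}\label{eq:small}
|a^\top Ma|\le6\rho\|a\|^2\qquad\text{whenever $a$ lies in the span of at most $k'$ signals.}
\end{equation}
Fix a unit vector $a$ and let $\alpha=Ba$, so that $\|\alpha\|=1$ and $a^\top Ma=\sum_\omega\epsilon_\omega\alpha_\omega^2$. By~\eqref{eq:spread}, the $K$ largest numbers $\alpha_\omega^2$ sum to at most $2\rho$. Each remaining one is therefore at most $2\rho/K$, and the sum of the remaining $\alpha_\omega^4$ is at most $2\rho/K$. Hoeffding's inequality gives
\[
\Pr(|a^\top Ma|>3\rho)\le2e^{-\rho K/4}.
\]
There are at most $\nu^{2k'}$ spans of $k'$ signals, and they do not depend on $D$. The unit sphere of each has a $\frac14$-net of at most $9^{k'}$ points. The maximum of $|a^\top Ma|$ on the sphere is at most twice its maximum on the net. Thus~\eqref{eq:small} fails with probability at most $2(9\nu^2)^{k'}e^{-\rho K/4}\le2e^{-\rho K/8}$.

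Fix $D$ for which all three events hold. They are unchanged under $D\mapsto-D$, so we may assume $\tr M\le0$. Suppose that $I-16M=\sum aa^\top$ with each $a$ as in~\eqref{eq:small}. By (i), $\sum\|a\|^2=\tr(I-16M)\le\frac54\nu\rho$. Multiplying the decomposition by $M$ and taking traces gives
\[
-8\nu\rho^2\ \ge\ \tr M-16\tr M^2\ =\ \sum a^\top Ma\ \ge\ -6\rho\cdot\tfrac54\nu\rho\ =\ -\tfrac{15}2\nu\rho^2 .
\]
This contradiction proves (ii).
\end{proof}

\subsection{Embedding in the Network}

\begin{theorem}\label{thm:lower}
For every graph $\GG$ and every integer $h\ge1$ there is a matrix $H$ satisfying Assumption~\ref{ass:H}, with $\kappa\le Ch^2\log^2n$ and $m_i\le C\log n$, such that every splitting of $H$ has width at least $c\,\varphi_h(\GG)/\log^8n$.
\end{theorem}

\begin{proof}
If $\varphi_h(\GG)$ is below an absolute constant, take $H=I$. Otherwise let $\nu=2^\ell$ be the largest power of two not exceeding $\varphi_h(\GG)$, and take $\Omega$ and $D$ from Lemma~\ref{lem:hard}. We place the gates, define the cost, bound its condition number, and finally bound the width.

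First, take the random path in the definition of $\varphi_h$, and let $\pi$ be the law of its endpoints. Place the gates at independent nodes with law $\pi$. For each coordinate and each $j<\ell$, a \emph{wire} joins the gates of stages $j$ and $j+1$ that act on that coordinate. Given the positions, route the wires independently, using the conditional law of the random path given its endpoints. Each wire then visits a given node with probability at most $1/\nu$.

The gates and wires form a bipartite multigraph of degree at most four, so the wires can be divided into four matchings. Within a matching the paths are independent, and the expected number that visit a given node is at most $\ell\le\log_2n$. By the Chernoff bound, this number exceeds $6\log_2n$ with probability at most $n^{-6}$. We may therefore fix a placement in which each node is visited by at most $24\log_2n$ wires.

Second, insert $h$ identity matrices between consecutive stages. This gives orthogonal matrices $U_1,\dots,U_L$ with $U_L\cdots U_1=F$ and $L\le\ell(h+1)$. Introduce variables $z_0=J\xi$, with $\xi\in\real^\Omega$, and $z_1,\dots,z_L\in\real^\nu$. If $U_j$ is a stage, the entries of $z_{j-1}$ and $z_j$ belong to the nodes that host the corresponding gates. During the identity steps, each coordinate advances one edge per step along its wire and then waits at the end. Entries repeated while waiting are identified as one variable.

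A node owns one variable for each wire that visits it, in addition to entries of $z_0$ and $z_L$, which sit at endpoints of wires. So it owns $O(\log n)$ variables. Let $x$ collect the distinct variables, and define
\begin{equation}\label{eq:Q}
\Psi=L\sum_{j=1}^L\|z_j-U_jz_{j-1}\|^2,\qquad Q(x)=1041\,\Psi+\|\xi\|^2-16\,z_L^\top Dz_L .
\end{equation}
This form couples only variables at equal or adjacent nodes.

Third, orthogonality and the Cauchy--Schwarz inequality give $\|z_j-U_j\cdots U_1J\xi\|^2\le\Psi$ for every $j$. In particular $z_L=B\xi+\zeta$ with $\|\zeta\|^2\le\Psi$. By Lemma~\ref{lem:hard}(i),
\[
16\,z_L^\top Dz_L\le\tfrac14\|\xi\|^2+32\|\xi\|\|\zeta\|+16\|\zeta\|^2\le\tfrac12\|\xi\|^2+1040\,\Psi .
\]
Hence $Q\ge\frac12(\|\xi\|^2+\Psi)$. Moreover, $\|x\|^2\le\sum_j\|z_j\|^2\le2(L+1)(\|\xi\|^2+\Psi)$. Each distinct variable enters at most two steps nontrivially, so $\Psi\le4L\|x\|^2$. Altogether,
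\[
\frac{\|x\|^2}{4(L+1)}\le Q(x)\le(4164L+17)\|x\|^2 .
\]
Give each node that owns no variable one dummy variable, and add its square to $Q$. The displayed bounds still hold. The matrix $H$ of the form $4(L+1)Q$ satisfies Assumption~\ref{ass:H} with $\kappa\le CL^2\le Ch^2\log^2n$.

Finally, a splitting of width $k$ expresses $Q$ as a sum of squares of linear forms, each in at most $Ck\log n$ variables. Substitute $z_j=U_j\cdots U_1J\xi$, which respects the identifications, and set the dummy variables to zero. Each remaining variable becomes a signal applied to $\xi$, and $Q$ becomes $\xi^\top(I-16M)\xi$. Lemma~\ref{lem:hard}(ii) gives $Ck\log n>c\nu/\ell^7$. Since $\nu>\varphi_h(\GG)/2$ and $\ell\le\log_2n$, the claim follows.
\end{proof}

\begin{corollary}\label{cor:scalar}
For infinitely many $n$ there are a graph of maximum degree at most four and a matrix $H$ satisfying Assumption~\ref{ass:H}, with scalar states and $\kappa\le C\log^2n$, such that every splitting of $H$ has width at least $cn/\log^8n$.
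\end{corollary}

\begin{proof}
Use~\eqref{eq:Q} with $L=\ell$ and $U_j=F_j$, and make each scalar variable a node. Then $\nu\le n\le(\ell+1)\nu$. Since
\[
\|z_j-F_jz_{j-1}\|^2=\|z_j\|^2+\|z_{j-1}\|^2-2z_j^\top F_jz_{j-1},
\]
each variable is coupled to at most four others. The last two parts of the preceding proof give $\kappa\le C\ell^2$ and width at least $c\nu/\ell^7$.
\end{proof}

\section{Comparison of the Bounds and Network Examples}\label{sec:examples}

\subsection{Arbitrary Networks}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove~\eqref{eq:main}. The next result expresses both sides through one parameter.

\begin{proposition}\label{prop:flowcut}
Every graph satisfies $s_h(\GG)\le24(h+1)\varphi_{2h}(\GG)$.
\end{proposition}

\begin{proof}
Let $s=s_h(\GG)$, and choose a set $T$ for which no set of fewer than $s$ nodes has the separating property. A \emph{fan} consists of a center, a set $Y\subseteq T$ with $|Y|>\frac34|T|$, and for each $u\in Y$ a path $P_u$ of at most $h$ edges from $u$ to the center. Its load at a node $v$ is $|\{u\in Y\mid v\in P_u\}|/|T|$.

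For a probability vector $y$ on $V$, fewer than $s$ nodes have $y_v>1/s$. Some fan avoids them, and its $y$-weighted load is at most $(h+1)/s$. By the minimax theorem, there is a random fan whose expected load is at most $(h+1)/s$ at every node.

Let $T'=\{u\in T\mid\Pr(u\in Y)\ge2/3\}$. Since $\E|Y|\ge\frac34|T|$, we have $|T'|\ge|T|/4$. Draw $u,u'$ independently and uniformly from $T'$. Then draw the fan conditioned on $u,u'\in Y$, an event of probability at least $1/3$. Join $u$ to $u'$ by a path inside $P_u\cup P_{u'}$. This path has at most $2h$ edges, and it visits $v$ with probability at most
\[
\frac6{|T'|}\sum_{u\in T'}\Pr(u\in Y,\ v\in P_u)\le\frac{24(h+1)}s .\qedhere
\]
\end{proof}

\begin{corollary}
For every graph and every $\kappa\ge C\log^2n$,
\[
\frac{c\,s_{h_-}(\GG)}{\sqrt\kappa\,\log^7n}\le w(\GG,\kappa)\le C\,s_{h_+}(\GG)\log^2n,
\]
where $h_-=\lfloor c\sqrt\kappa/\log n\rfloor$ and $h_+=\lceil C\sqrt\kappa\log^2n\rceil$.
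\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $h=2h_-$ and then Proposition~\ref{prop:flowcut}. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

In particular, on every network the width needed at polylogarithmic condition numbers and the separator numbers at polylogarithmic radii bound each other up to polylogarithmic factors.

\subsection{Grids, Planar Networks and Expanders}

\subsubsection{Grids}
Consider the $d$-dimensional grid of side $N=n^{1/d}$, with $d\ge2$ fixed. Given $T$, no node needs to be removed unless some $h$-ball contains more than $\frac34|T|$ of its nodes. In that case, enclose the ball in a box with sides at most $a=\min\{2h+1,N\}$. Remove the outer boundary of the box and a slice of the box that is a median for the nodes of $T$ inside it. Every component now contains at most $|T|/2$ nodes of $T$. Hence $s_h\le(2d+1)a^{d-1}$.

Conversely, choose two independent uniform nodes in a box of side $b=\min\{\lfloor h/d\rfloor+1,N\}$, and join them by correcting one coordinate at a time. Each of the $d$ segments visits a given node with probability at most $b^{-(d-1)}$. Hence $\varphi_h\ge b^{d-1}/d$. By~\eqref{eq:main}, and by the trivial bound $w\ge1$ when $\kappa<C\log^2n$,
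\[
w(\GG,\kappa)=\min\{\sqrt\kappa,n^{1/d}\}^{d-1}\,(\log n)^{\pm O(1)}\qquad\text{for all }\kappa\ge1,
\]
where the implied constants depend only on $d$.

\subsubsection{Planar networks}
Every planar graph has a numbering for which the sets in~\eqref{eq:Si} have at most $5r+1$ elements~\cite{vdH}. Theorem~\ref{thm:upper} then gives local problems on $O(\sqrt\kappa\log n)$ states, whatever the degrees. The square grid shows that this is optimal over planar networks for $\kappa\le n$, up to polylogarithmic factors.

\subsubsection{Networks with fast averaging}
Suppose that a symmetric stochastic matrix $P$ with the sparsity of $\GG$ satisfies $(P^h)_{uv}\ge1/(2n)$ for all $u,v$. Choose independent uniform endpoints and join them by an $h$-step walk of $P$ conditioned on those endpoints. This law is at most twice the law of the stationary walk. Erasing loops gives $\varphi_h\ge n/(2(h+1))$. On bounded-degree expanders one can take $h=O(\log n)$, so some cost with $\kappa=O(\log^4n)$ requires width $\Omega(n/\log^9n)$.

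\subsection{The Threshold for Bounded Degree}

We finally show that the condition number in Corollary~\ref{cor:scalar} is essentially the smallest possible. The phenomenon is simil[ar] to the one found in~\cite{OS}.

\begin{proposition}\label{prop:sublinear}
If $\GG$ has maximum degree at most $\Delta$, where $\Delta\ge2$, then
\[
w(\GG,\kappa)\le2+2\sqrt n+60\,\kappa^2\,n^{1-1/(\sqrt\kappa\log\Delta)} .
\]
\end{proposition}

\begin{proof}
Let $R=(H-\frac12I)^{1/2}$ and $r=\lfloor\log n/(2\log\Delta)\rfloor$. Each $r$-ball has at most $2\sqrt n$ nodes.

The square root is analytic and bounded by $\sqrt{\kappa+1/2}$ inside the ellipse with foci $\frac12$ and $\kappa$ that passes through the origin. The parameter of this ellipse is $\beta=(\sqrt{2\kappa}+1)/(\sqrt{2\kappa}-1)$. Bernstein's theorem~\cite[Theorem~8.2]{Trefethen} gives a polynomial of degree $r$ that approximates the square root on $[\frac12,\kappa]$ within
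\[
\frac{2\sqrt{\kappa+1/2}\,\beta^{-r}}{\beta-1}\le\eta:=2\kappa e^{-r/\sqrt\kappa}.
\]
Write the $i$-th block column of $R$ as $N_i+T_i$, where $N_i$ retains the rows within distance $r$ of $i$. A polynomial of degree $r$ in $H$ has no blocks beyond distance $r$. Hence every diagonal block of $\sum_iT_iT_i^\top$ is at most $\eta^2I$.

Put $k=\lceil2n\eta^2\rceil+1\le2+60\kappa^2n^{1-1/(\sqrt\kappa\log\Delta)}$. We may assume $k\le n$. With probability $\frac{n(k-1)}{k(n-1)}$ let $\Xi=\frac{n-1}{k-1}I_S$, where $S$ is a uniform set of $k$ nodes, and otherwise let $\Xi=0$. The multipliers $\xi_v$ that $\Xi$ applies to the nodes satisfy $\E\xi_v=1$, $\E\xi_u\xi_v=1$ for $u\ne v$, and $\E\xi_v^2=\frac{n-1}{k-1}$. Therefore
\[
\sum_i\E\big[(N_i+\Xi T_i)(N_i+\Xi T_i)^\top\big]=H-\tfrac12I+\Lambda,
\]
where $\Lambda$ is block diagonal and $\Lambda\preceq\frac n{k-1}\eta^2I\preceq\frac12I$. The expectation is a finite sum of positive semidefinite matrices. Adding the diagonal blocks of $\frac12I-\Lambda$ gives a splitting of $H$ of width at most $2\sqrt n+k$.
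\end{proof}

For fixed $\Delta$ and $\varepsilon\in(0,2)$, every cost with $\kappa\le(\log n)^{2-\varepsilon}$ thus has a splitting of width $n\exp(-\Omega((\log n)^{\varepsilon/2}))$. For large $n$, this is smaller than $n$ divided by any fixed power of $\log n$. Together with Corollary~\ref{cor:scalar}, it shows that on bounded-degree networks width $n/\operatorname{polylog}n$ first becomes necessary at $\kappa=(\log n)^{2+o(1)}$.

\section{Conclusions}

We have bounded the size of the local problems that dual decomposition needs for quadratic costs on an arbitrary network. Up to polylogarithmic factors, separators for paths of length $\sqrt\kappa$ give an exact splitting with one strongly convex piece per agent, and flows along such paths limit every convex splitting. In this sense the bounds agree on all networks at polylogarithmic condition numbers and on grids at all condition numbers. It remains open whether the routing capacity can replace the separator number in the upper bound, which would remove the factor $\sqrt\kappa$ in general.

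\end{document}
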